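# To Switch or Not to Switch? A Short Proof That Recourse Subsidies Benefit the System

Claude

*Autonomous unpublished manuscript*

## Abstract

An applicant rejected by a classifier can improve their features (recourse), imitate an accepted applicant (manipulation), or give up. Chen, Estornell, Vorobeychik and Liu (2025) state that subsidizing recourse raises the system's utility when the two cost functions are monotone in distance and cross once. Their argument differentiates the lengths of two intervals for one parametric family of costs. We give a three-step proof that works for arbitrary costs in any dimension. It uses only two properties of the classifier, both taken from their paper, and we show that neither can be dropped. Their results on recourse rates, social cost and group disparities follow in a few more lines.

## 1 INTRODUCTION

A lender that tells rejected applicants how to qualify also tells them what to fake. Chen et al. (2025), henceforth CEVL, model this tension and argue that it leads systems to withhold recourse. Their remedy is a *subsidy*, under which a third party pays a fraction $\alpha$ of every recourse cost. The central guarantee for this remedy is their Theorem 3: for a given set of publicly revealed features, the system's utility is monotone in $\alpha$.

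Their proof (CEVL, Appendix E.3), the only one we know of, works on the real line. It writes the utility as integrals over a recourse region and a manipulation region, and then specializes to affine costs, without giving a reduction from the general case. It solves for the endpoints of both regions, differentiates their lengths in $\alpha$, and compares the derivatives.

**High-Level Overview of Our Proof** We never locate the regions. Each rejected agent has a *fallback*, namely what they would do if recourse were unavailable, and the subsidy does not affect it. The utility is therefore a constant plus one gain for each agent who switches from the fallback to recourse. These gains are nonnegative, and a larger subsidy can only add more of them.

**Main Results** Theorem 1 proves CEVL's Theorem 3 without its hypotheses on the costs and without the restriction to one dimension. It makes explicit a condition on the classifier that their statement omits and their proof needs. Proposition 3 shows that the statement is false without this condition. Corollary 2 lets the system re-optimize whom it serves, and Theorem 4 recovers CEVL's other subsidy theorems. We do not revisit their computational results or experiments.

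## 2 RELATED WORKS

**Recourse** Ustun et al. (2019) formalize actionable recourse. Fokkema et al. (2024) show that providing it can hurt accuracy, and Olckers and Walsh (2023) ask when a decision-maker wants to offer it. Our model is CEVL's, and so are two ingredients of the proof: the payoff of a single action (their Appendix C.4) and the growth of the set of recourse takers (their Appendix E.1). We rederive both. Our contribution is to measure each agent against their fallback, after which these two facts suffice.

**Strategic Classification** Agents best-respond as in Hardt et al. (2016) and manipulate by imitation as in Barsotti et al. (2022). In a model without misreporting, Tsirtsis and Gomez-Rodriguez (2020) prove that utility is monotone in the set of explanations offered. They assume a rational, outcome-monotonic policy, which is the counterpart of condition (Q) below.

**Subsidies** The subsidy model comes from Hu et al. (2019), who show that subsidies can harm applicants when the classifier adapts to them. Here the classifier is fixed. Estornell et al. (2023) study subsidies together with audits. That making an option cheaper never drives an agent away from it is an elementary case of monotone comparative statics (Milgrom and Shannon, 1994). No result from these works is used in our proofs.

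## 3 PRELIMINARIES

A fixed classifier $f$ splits the feature space $\mathcal X\subseteq\mathbb R^d$ into a rejected part $\mathcal X_-$ and an accepted part $\mathcal X_+$. The population is finite, and $\mathbf X_-$ is the set of its rejected agents. The *qualification rate* of a true feature $x$ is $q(x)=\Pr[y=1\mid x]$. A finite set $\mathbf Z\subseteq\mathcal X_+$ is publicly revealed. The costs of recourse and manipulation are arbitrary functions $c_R,c_M:\mathcal X\times\mathcal X\to[0,\infty)$.

**Recourse** A rejected agent $x$ may have a *target* $t(x)\in\mathcal X_+$. Taking recourse changes their true feature to $t(x)$. Under subsidy $\alpha\in[0,1]$ this costs $(1-\alpha)r(x)$, where $r(x)=c_R(x,t(x))$.

CEVL assign targets in two ways. In their Equation (5), the target is the cheapest actionable accepted feature $x_R(x)$, and agents from whom recourse is withheld have none. In their Section 7, it is the cheapest feature in $\mathbf Z$. Scaling costs preserves a minimizer, so, like CEVL, we keep the target fixed as $\alpha$ varies. Our proof applies to every fixed assignment of targets.

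**Manipulation** An agent may instead report some $z\in\mathbf Z$ at cost $c_M(x,z)$. They are then accepted, but their true feature remains $x$.

## 4 INTERACTION BETWEEN AGENTS AND THE SYSTEM

**Agents:** Acceptance is worth $1$ to an agent. Put
$$m(x)=\min\Big(1,\ \min_{z\in\mathbf Z}c_M(x,z)\Big),$$
with $m(x)=1$ if $\mathbf Z$ is empty. The *fallback* of $x$ is to manipulate if $m(x)<1$ and to do nothing otherwise. In both cases it is worth $1-m(x)$ to the agent.

**Agent's best response:** Recourse is worth $1-(1-\alpha)r(x)$, so the agents who take it are
$$R_\alpha=\{x\in\mathbf X_-:\ x\text{ has a target and }(1-\alpha)\,r(x)<m(x)\}.\tag{1}$$
All other rejected agents use their fallback. Breaking ties in favor of recourse would not affect the proof of Theorem 1.

**System:** The system earns $1$ for each true positive and $-1$ for each false positive. We write $U(\alpha)$ for its expected utility, $\mathsf{TP}-\mathsf{FP}$, after the agents respond. Initially accepted agents do nothing and contribute a constant $u_0$.

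## 5 SYSTEM UTILITY

Accepting an agent whose true feature is $x$ has expected value
$$v(x)=q(x)-(1-q(x))=2q(x)-1.$$
A rejected agent thus contributes $v(t(x))$ by taking recourse, $v(x)$ by manipulating, and $0$ by doing nothing. In particular, recourse helps the system if $q\ge\frac12$ on $\mathcal X_+$, and manipulation hurts it if $q\le\frac12$ on $\mathcal X_-$, both in the weak sense. This is the theorem of CEVL's Section 5.

Our one hypothesis is
$$q(z)\ge\tfrac12\quad\text{and}\quad q(z)\ge q(x)\qquad\text{for all }x\in\mathcal X_-,\ z\in\mathcal X_+.\tag{Q}$$
The first inequality is CEVL's definition, in their Section 5, of a classifier that is better than random guessing. The second holds for a threshold classifier with increasing $q$, which they assume in proving their Theorem 3. They do not restate the first inequality there, but the last step of that proof needs it for the agents who move from doing nothing to recourse.

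## 6 THE EFFECT OF SUBSIDIES

As in CEVL, monotonicity is meant in the weak sense. Indeed, $U$ is a step function for a finite population. All proofs are in Appendix A.

**Theorem 1** (Utility Is Monotone in the Subsidy). *Assume (Q). For every revealed set $\mathbf Z$ and all costs $c_R$ and $c_M$, the utility $U(\alpha)$ is non-decreasing on $[0,1]$.*

Intuitively, a larger subsidy can only turn a manipulator or a non-participant into a recourse taker. The two inequalities in (Q) say that the system welcomes these two changes. CEVL's Theorem 3 is the case in which $d=1$ and the costs are monotone in distance and cross once.

In the full game, the system first chooses the set $S\subseteq\mathbf X_-$ of agents who receive recourse. Their recommended features and the initially accepted features are then each revealed with a fixed probability $p$. Monotonicity survives this choice:

**Corollary 2** (Optimal Withholding). *Assume (Q). The optimal utility $\max_S\mathbb E_{\mathbf Z}[U(\alpha)]$ is non-decreasing in $\alpha$.*

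Next we show that CEVL's hypotheses on the costs cannot replace either half of (Q):

**Proposition 3** (Necessity of the Condition). *Suppose (Q) fails for a pair $(x,z)$. Let $\mathbf X_-=\{x\}$, $\mathbf Z=\{z\}$ and $t(x)=z$. Then there are costs, strictly increasing in distance and crossing exactly once, for which $U(\frac12)<U(0)$.*

This can happen with a threshold classifier of perfect training accuracy and an increasing $q$. Take $\mathcal X=[0,3]$, $q(x)=x^2/9$, $f(x)=\mathbb 1[x\ge2]$, and agents at $0$ and $3$. Condition (Q) fails for the pair $(0,2)$, and the subsidy lowers the utility from $1$ to $8/9$.

Finally, we turn to the agents. Suppose $\mathbf Z\neq\emptyset$. The *recourse rate* and the *social cost* of a nonempty group $G\subseteq\mathbf X_-$ are
$$\mathrm{rec}(G;\alpha)=\frac{|G\cap R_\alpha|}{|G|},\qquad \mathrm{cost}(G;\alpha)=\sum_{x\in G}\Big(\min_{z\in\mathbf Z}(1-\alpha)c_R(x,z)-(1-\alpha)c_R(x,x_R(x))\Big).$$
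The *disparity* in either quantity is the absolute difference of its values on two groups.

**Theorem 4** (Recourse Rate, Social Cost and Disparities). *For arbitrary costs and group sizes, and without assuming (Q):*

*(a) The recourse rate is non-decreasing in $\alpha$.*

*(b) The disparity in social cost is non-increasing in $\alpha$. So is the social cost itself, provided that the revealed features are actionable, as they are in CEVL's proof.*

*(c) The disparity in recourse rate is constant on $[\alpha^*,1]$ for some $\alpha^*<1$. The constant is $0$ if every rejected agent has a target and $m(x)>0$. This disparity is also non-increasing from any level at which one group's rate equals $1$.*

## 7 CONCLUSION

Subsidies benefit the system because they move agents in only one direction, from a fixed fallback to recourse. The shape of the costs determines who moves and when, but plays no part in the sign of the effect. Like CEVL, we treat the subsidy as paid by a third party, so whether the gain exceeds the expense remains a separate question.

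## A Proofs for Section 6

### A.1 Proof for Theorem 1

Let $b(x)$ be the system's payoff from the fallback of $x$, that is, $v(x)$ if $m(x)<1$ and $0$ otherwise. Agents in $R_\alpha$ contribute $v(t(x))$ in place of $b(x)$, so
$$U(\alpha)=\underbrace{u_0+\sum_{x\in\mathbf X_-}b(x)}_{\text{independent of }\alpha}\ +\ \sum_{x\in R_\alpha}\big(v(t(x))-b(x)\big).\tag{2}$$
Each term of the last sum is nonnegative, since (Q) gives $v(t(x))\ge\max\{0,v(x)\}\ge b(x)$.

The set $R_\alpha$ grows with $\alpha$, since $x\in R_\alpha$ and $\beta\ge\alpha$ give $(1-\beta)r(x)\le(1-\alpha)r(x)<m(x)$. Hence $U$ is non-decreasing. ∎

*Remark.* The proof uses (Q) only for the pairs $(x,t(x))$. By (2), the increase from $\alpha$ to $\beta$ is strict exactly when some $x\in R_\beta\setminus R_\alpha$ has $v(t(x))>b(x)$. Each agent's contribution is itself non-decreasing in $\alpha$, so the theorem also holds for a continuum of agents under any measure for which the utility integral is defined. This includes the Lebesgue measure used in CEVL's proof.

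### A.2 Proof for Corollary 2

For fixed $S$, the joint law of $\mathbf Z$ and the targets does not depend on $\alpha$. Theorem 1 applies to each realization. Averages and maxima of non-decreasing functions are non-decreasing. ∎

### A.3 Proof for Proposition 3

Let $s$ denote distance divided by $\|x-z\|$. For $\lambda>0$, take $c_R=3\lambda s$ and $c_M=\lambda(1+s)$. Both are strictly increasing, and they cross only at $s=\frac12$. We have $r(x)=3\lambda$ and $m(x)=\min(1,2\lambda)$.

- If $q(z)<\frac12$, take $\lambda=\frac35$. Then $r(x)=\frac95$, $m(x)=1$, and $b(x)=0>v(z)$.
- If $q(z)<q(x)$, take $\lambda=\frac14$. Then $r(x)=\frac34$, $m(x)=\frac12$, and $b(x)=v(x)>v(z)$.

In both cases $\frac12r(x)<m(x)<r(x)$, so $R_0=\emptyset$ and $R_{1/2}=\{x\}$. Identity (2), which does not use (Q), gives $U(\frac12)-U(0)=v(z)-b(x)<0$. ∎

### A.4 Proof for Theorem 4

(a) The set $R_\alpha$ grows with $\alpha$, as shown in Appendix A.1 without using (Q).

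(b) By definition, $\mathrm{cost}(G;\alpha)=(1-\alpha)\,\mathrm{cost}(G;0)$. The disparity is therefore $1-\alpha$ times a nonnegative constant. If the revealed features are actionable, none of them is cheaper than $x_R(x)$, so $\mathrm{cost}(G;0)\ge0$ as well.

(c) If $x\in R_1$, the strict inequality in (1) holds for all $\alpha$ close enough to $1$. Since $R_1$ is finite and contains every $R_\alpha$, there is an $\alpha^*<1$ with $R_\alpha=R_1$ on $[\alpha^*,1]$. Both rates are constant on this interval. If every rejected agent has a target and $m(x)>0$, then $R_1=\mathbf X_-$, and both rates equal $1$ there. Finally, once one group's rate is $1$, it stays at $1$ by (a). From then on the disparity is $1$ minus the other group's rate, which is non-increasing by (a). ∎
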